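# Learning to Measure Non-Uniformity: Near-Optimal Distance and Support Size Estimation for Monotone Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a monotone distribution on $\{0,1\}^n$ is exactly uniform can be tested with $O(n)$ samples, but the cost of estimating *how far* it is from uniform has remained open. Rubinfeld and Vasilyan (2020) placed this cost between $2^{n^{1/2-o(1)}}$ and $2^{n-\Theta(\sqrt n)}$, and proved the same upper bound for estimating the support size. We close this gap up to logarithmic factors in the exponent. For additive error $\varepsilon$ between $n^{-1/2}$ and a small constant, both problems have sample and time complexity $2^{\tilde\Theta(\sqrt n/\varepsilon)}$. More generally, the exponent for distinguishing distance at most $\varepsilon_1$ from distance at least $\varepsilon_2$ is governed by $\sqrt n\,\varepsilon_1/(\varepsilon_2-\varepsilon_1)$. Our method classifies the data against the uniform measure by minimizing the hinge loss over sums of squares of low-degree polynomials. Its analysis rests on an approximation theorem that needs no upper bound on the density. As a further application, we determine, up to logarithmic factors, the exponent of the sample complexity of learning block-decreasing densities in high dimension.

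## 1 Introduction

A probability distribution is called monotone if raising any coordinate of an outcome can only make that outcome more likely. Estimation under monotonicity constraints goes back to Grenander (1956). The constraint is natural when the coordinates are risk factors or other features whose direction of influence is known but whose interactions are not.

Two basic quantities associated with a distribution are its distance to the uniform distribution and the size of its support. On an unstructured domain of size $N$, estimating either to constant accuracy takes $\Theta(N/\log N)$ samples (Valiant and Valiant, 2011). On a totally ordered domain, monotonicity reduces this cost to $O(\log N)$, because the whole distribution can be learned with that many samples (Birgé, 1987).

The Boolean cube $\{0,1\}^n$ is less well understood. Testing whether a monotone distribution is uniform or $\varepsilon$-far from uniform takes only $O(n/\varepsilon^2)$ samples (Rubinfeld and Servedio, 2009; Adamaszek et al., 2010). Learning the distribution, however, takes $2^{\Omega(n)}$ samples (Rubinfeld and Vasilyan, 2020, Claim 1).

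Rubinfeld and Vasilyan (2020) gave the first nontrivial bounds for the two estimation problems. They showed that $2^{n-\Theta_\varepsilon(\sqrt n)}$ samples suffice for each. They also showed that estimating the distance requires $2^{\Omega(n^{a})}$ samples for every $a<1/2$. To our knowledge, these have remained the best bounds, and they leave two questions open. First, is estimation exponentially hard, as learning is, or do subexponentially many samples suffice? Second, how does the cost grow as one moves from exact testing to tolerant testing?

We answer both questions with one estimator. It trains a classifier to separate the data from the uniform measure and reports one minus the training risk. For every $\gamma>0$, it approximates the distance within a factor $1+\gamma$, up to a small additive error, using $2^{\tilde O(1+\sqrt n/\gamma)}$ samples and time. At constant accuracy, this improves the bound for both problems from $2^{n-\Theta(\sqrt n)}$ to $2^{O(\sqrt n\log n)}$. We also prove lower bounds that match in both $n$ and the accuracy, up to logarithmic factors in the exponent.

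The estimator does not attempt to learn the distribution. It only needs to locate the region where the distribution exceeds the uniform one. The difficulty is that the data may concentrate on a set of exponentially small uniform measure, about which an ordinary approximation guarantee under the uniform measure says nothing. Sums of squares allow us to approximate all level sets of the density at once, each with an error proportional to its own size and boundary.

Section 2 formulates the problem and its reduction to classification, and Section 3 describes the estimator. Section 4 states the upper and lower bounds. Section 5 treats densities on $[0,1]^n$. Sections 6 to 8 contain discussions, related work and the conclusion. All proofs are in the Supplementary Material.

## 2 Problem Formulation

We first express the quantities of interest through a level set of the density. We then identify them with the optimal risk of a classification problem.

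### 2.1 Distance to Uniformity as a Level Set Problem

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, where $n\ge2$ and each $\mathcal X_i$ is a totally ordered set with at most $q$ elements. Let $\mu$ be a known product probability measure with full support. The main example is the uniform measure on $\{0,1\}^n$. Expectations and norms of functions are taken under $\mu$ unless indicated otherwise. The letters $c$ and $C$ denote positive absolute constants.

We observe i.i.d. samples $X_1,\dots,X_m$ from an unknown distribution $Q$ with density $h=dQ/d\mu$. The density is *monotone* if $h(x)\le h(y)$ whenever $x\le y$ coordinatewise. Our estimator works under a weaker assumption.

**Assumption 1.** The density $h$ is *unate*: it becomes monotone after reversing the order of some unknown set of coordinates.

The total variation distance is attained on the level set $\{h>1\}$:
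$$
d_{\rm TV}(Q,\mu)=Q(h>1)-\mu(h>1)=1-\mathbb E\min\{h,1\}.
$$
For support size estimation we make the standard promise, also made by Rubinfeld and Vasilyan (2020), that $Q$ is *well behaved*: $h\ge1$ on its support. In that case
$$
\mu(\operatorname{supp}Q)=\mathbb E\min\{h,1\}=1-d_{\rm TV}(Q,\mu). \tag{1}
$$
On the cube, the left side is the support size divided by $2^n$.

The *tolerant testing* problem is to distinguish $d_{\rm TV}(Q,\mu)\le\varepsilon_1$ from $d_{\rm TV}(Q,\mu)\ge\varepsilon_2$. Unless stated otherwise, algorithms must succeed with probability at least $2/3$.

### 2.2 The Level Set Problem as Binary Classification

Give the label $+1$ to points drawn from $Q$ and the label $-1$ to points drawn from $\mu$, as in Steinwart et al. (2005). For nonnegative functions $F$ and $g$, define
$$
L_g(F)=\mathbb E\big[F+g\,(1-F)_+\big].
$$
Then $L_h(F)=\mathbb EF+\mathbb E_Q(1-F)_+$ is the balanced hinge risk of the score $2F-1$. Pointwise, $F+h(1-F)_+\ge\min\{h,1\}$. Hence
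$$
L_h(F)\ge L^*:=1-d_{\rm TV}(Q,\mu)\qquad\text{for all }F\ge0, \tag{2}
$$
with equality at the Bayes classifier $F=\mathbf 1\{h>1\}$. We therefore seek a small convex class of functions that nearly attains $L^*$.

## 3 Proposed Method: Empirical Risk Minimization with Sums of Squares

### 3.1 Mathematical Formulation of Low-Degree Functions

Let $\mathcal P_k$ be the span of the functions that depend on at most $k$ coordinates, and let $\Pi_k$ be the orthogonal projection onto it in $L^2(\mu)$. We have $\dim\mathcal P_k\le(nq)^k$. On the cube, $\mathcal P_k$ is the space of polynomials of degree at most $k$.

For $\delta\in(0,1]$, draw $x\sim\mu$ and obtain $y$ by resampling each coordinate independently with probability $\delta$. The pair $(x,y)$ is exchangeable. The noise operator and the noise sensitivity of a real function $g$ are
$$
T_\delta g(x)=\mathbb E[g(y)\mid x],\qquad \mathrm{NS}_\delta(g)=\mathbb E\big(g(x)-g(y)\big)_+ .
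$$

### 3.2 Target Function Class

**Definition 1 (Hypothesis space).** The space $\mathcal H_k$ consists of all finite sums $\sum_jp_j^2$ with $p_j\in\mathcal P_k$.

This is a convex cone of nonnegative functions inside $\mathcal P_{2k}$. Nonnegativity keeps the loss $(1-F)_+$ in $[0,1]$ wherever the data lie.

### 3.3 Finding the Estimate via Empirical Risk Minimization

Define the empirical risk
$$
\widehat L(F)=\mathbb EF+\frac1m\sum_{i=1}^m\big(1-F(X_i)\big)_+ .
$$
Given a tolerance $\eta$, we compute $\widehat F\in\mathcal H_k$ with $\widehat L(\widehat F)\le\inf_{\mathcal H_k}\widehat L+\eta$, and output
$$
\widehat D=1-\widehat L(\widehat F). \tag{3}
$$

Let $\Phi$ be the vector of functions in an orthonormal basis of $\mathcal P_k$. The elements of $\mathcal H_k$ are the functions $F=\Phi^\top\Lambda\Phi$ with $\Lambda\succeq0$, and $\mathbb EF=\operatorname{tr}\Lambda$. Since $\widehat L(0)=1$, we may impose $\operatorname{tr}\Lambda\le1$. On the uniform cube, $\Phi$ consists of parity functions. The problem is then a semidefinite program with rational data and a bounded feasible set, and $\widehat F$ can be found in time $\operatorname{poly}(n^k,m,1/\eta)$.

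## 4 Theoretical Guarantee of the Sum-of-Squares Classifier

Our first theorem bounds the approximation error of $\mathcal H_k$. It does not use monotonicity.

**Theorem 1.** *Let $g\ge0$ satisfy $\mathbb Eg\le2$. Let $\delta\in(0,1]$, $\eta\in(0,1/2]$ and $k\ge2\ln(1/\eta)/\delta$. Then*
$$
\inf_{F\in\mathcal H_k}L_g(F)-\mathbb E\min\{g,1\}\le4\,\mathrm{NS}_\delta(g)+6\eta .
$$

The degree depends on neither $\|g\|_\infty$ nor $\|g\|_2$, both of which can be exponentially large for a monotone density. This is what makes our main result possible.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\gamma>0$ and $\eta,\alpha\in(0,1/2]$. There is a choice*
$$
k=O\Big(\log\frac1\eta+\frac{\sqrt n}{\gamma}\log^{3/2}\frac1\eta\Big),
$$
*given explicitly in (7), with the following property. If $m\ge C\eta^{-2}\big((nq)^{2k}+\ln(1/\alpha)\big)$, then with probability at least $1-\alpha$,*
$$
\widehat D-\eta\ \le\ d_{\rm TV}(Q,\mu)\ \le\ (1+\gamma)\big(\widehat D+10\eta\big).
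$$

Small values of $\gamma$ give accurate estimates. Large values give coarser estimates at a much lower degree.

**Corollary 1.** *Let $\mu$ be uniform on $\{0,1\}^n$, and let $Q$ be monotone or, more generally, unate.*

*(a) For $\varepsilon\in(0,1/2]$, the distance $d_{\rm TV}(Q,\mu)$ can be estimated within $\varepsilon$ with sample size and running time*
$$
\exp\Big(O\Big(\frac{\sqrt n}{\varepsilon}\,\log^{3/2}\frac1\varepsilon\,\log n\Big)\Big).
$$
*If $Q$ is well behaved, the same holds for $|\operatorname{supp}Q|/2^n$.*

*(b) Let $0<\varepsilon_1<\varepsilon_2\le1$ and $\kappa=\varepsilon_1/(\varepsilon_2-\varepsilon_1)$. Tolerant testing is possible with sample size and running time*
$$
\exp\Big(O\Big((1+\kappa\sqrt n)\log^{5/2}\frac n{\varepsilon_2-\varepsilon_1}\Big)\Big).
$$

The next theorem gives matching lower bounds, which hold even for computationally unbounded algorithms.

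**Theorem 3.** *Let $n$ be sufficiently large, let $\mu$ be uniform on $\{0,1\}^n$, and let $Q$ be promised to be monotone.*

*(a) For $\varepsilon\le c$, estimating either $d_{\rm TV}(Q,\mu)$ or $|\operatorname{supp}Q|/2^n$ within $\varepsilon$ requires $\exp(c\min\{n,\sqrt n/\varepsilon\})$ samples, even when $Q$ is well behaved.*

*(b) For $0<\varepsilon_1<\varepsilon_2\le1/2$, tolerant testing requires $c\exp(c\min\{n,\kappa\sqrt n\})$ samples.*

Thus both estimation problems have complexity $2^{\tilde\Theta(\sqrt n/\varepsilon)}$ for $n^{-1/2}\le\varepsilon\le c$. For tolerant testing with an inverse-polynomial gap, $\varepsilon_2\le1/2$ and $\kappa\le\sqrt n$, the exponent is $\tilde\Theta(1+\kappa\sqrt n)$. For smaller $\varepsilon$ or larger $\kappa$, the lower bounds are already $2^{\Omega(n)}$.

Theorems 1, 2 and 3 are proved in Supplements S2, S3 and S4, respectively.

## 5 Additional Applications: Densities on the Unit Cube

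We now let $\mu$ be Lebesgue measure on $[0,1]^n$. A density that is nonincreasing in every coordinate is called *block-decreasing*. After reflecting the coordinates, it is monotone in our sense.

### 5.1 Distance to Uniformity

**Corollary 2.** *For any unate density on $[0,1]^n$, bounded or not, the distance to uniformity can be estimated within $\varepsilon$ from $\exp(\tilde O(\sqrt n/\varepsilon))$ samples.*

### 5.2 Learning Block-Decreasing Densities

For block-decreasing densities bounded by $B$, Biau and Devroye (2003) found the minimax $L^1$ rate $m^{-1/(n+2)}$ in fixed dimension. That rate describes sample sizes exponential in $n$. The following theorem covers the high-dimensional regime. It needs only a bound on $\mathbb E[h\ln h]$, which is at most $\ln B$.

**Theorem 4.** *Let $K\ge1$ and $\varepsilon\in(0,1/2]$. Block-decreasing densities with $\mathbb E[h\ln h]\le K$ can be learned within total variation distance $\varepsilon$ from*
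$$
\exp\Big(O\Big(\frac{\sqrt{nK}}{\varepsilon}\,\log\frac1\varepsilon\,\log\frac{nK}\varepsilon\Big)\Big)
$$
*samples. Conversely, if $C\le K\le n$ and $\varepsilon\le c$, then $\exp(c\min\{n,\sqrt{nK}/\varepsilon\})$ samples are necessary, even for densities bounded by $e^K$.*

In particular, at constant accuracy, subexponentially many samples suffice even when $B=\exp(n^{0.99})$. The proof is in Supplement S5.

## 6 Discussions

**Why sums of squares are needed.** A natural alternative is to estimate the low-degree part of $T_\delta h$ directly. The usual bound on its truncation error is $e^{-\delta k}\|h\|_2$. Suppose that $Q$ is uniform on a subcube with $\sqrt n$ coordinates fixed to one. Then $\|h\|_2=2^{\sqrt n/2}$, and $T_\delta h$ is close to $h$ only for $\delta=O(n^{-1/2})$. The usual bound is therefore useless until $k$ is of order $n$. We instead truncate each level set separately and square the result. Squaring converts an $L^2$ guarantee relative to the size of the set into an $L^1$ guarantee of the same kind, and these guarantees add up across levels.

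**The classifier also locates the level set.** Draw $\theta$ uniformly from $(0,1)$ and let $A=\{\widehat F>\theta\}$. On average over $\theta$, we have $\mu(A)+Q(A^c)\le L_h(\widehat F)$. The proof of Theorem 2 then bounds the average of $\int_{A\triangle\{h>1\}}|h-1|\,d\mu$ by $\gamma+11\eta$.

**Limitations.** Our exponents match only up to logarithmic factors. At constant accuracy, they are $\sqrt n$ and $\sqrt n\log n$. For exact testing, Corollary 1(b) gives a quasi-polynomial bound, so the dedicated testers remain better there. Theorem 4 concerns sample size only, and we do not claim that its estimator is efficient.

## 7 Related Works

### 7.1 Testing Structured Distributions

Batu et al. (2004) initiated the testing of monotone distributions. The closest work to ours is Rubinfeld and Vasilyan (2020), whose Theorems 2 to 4 are the bounds quoted in Section 1. Their estimators use samples lying below a given point, and their analysis builds on DNF approximation of monotone functions. Lee, Nadimpalli, Qiao and Rubinfeld (2026) test exact uniformity of unate distributions with $\tilde O(n^{3/2}/\varepsilon^2)$ samples. Chakrabarty et al. (2025) study monotone distributions in the stronger subcube conditioning model. Canonne et al. (2022) determine the price of tolerance for unstructured distributions.

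### 7.2 Approximation of Monotone Functions

Bshouty and Tamon (1996) learn monotone Boolean functions from $2^{\tilde O(\sqrt n/\varepsilon)}$ labeled examples, and Kunsch (2019) treats bounded monotone functions on $[0,1]^n$. Applying such bounds to $h/B$ gives an exponent that grows at least linearly in $B$, compared with $\sqrt{\ln B}$ in Theorem 4.

Several ingredients of our proofs have precedents. Feldman et al. (2017) obtain $L^1$ approximations by truncating the noise operator. Lee, Mehrotra and Zampetakis (2026) construct nonnegative $L^1$ approximations to indicators under the Gaussian measure, motivated by learning from positive examples. Berman et al. (2014) use level sets to reduce real-valued monotonicity testing to the Boolean case. Our contribution is an approximation theorem with no dependence on the height of the density, together with a bound on influence in terms of the value of the convex program itself (Lemma 5).

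Our lower bounds use the random DNFs of Talagrand (1996), which Black (2023) applied to sample-based testing of monotone functions. For small $\kappa$, we use the subcube mixtures of Rubinfeld and Servedio (2009) and Rubinfeld and Vasilyan (2020).

### 7.3 Classification Against a Reference Measure

Steinwart et al. (2005) formulate level set estimation as classification against a known measure, and Nguyen et al. (2009) relate the hinge risk to total variation. Zhou et al. (2024) bound the approximation error of this risk through the regularity of the density, which avoids assumptions on the discontinuous Bayes classifier. Theorem 1 is a bound of that type, with noise sensitivity replacing their Hölder and margin conditions. Marteau-Ferey et al. (2020) use positive semidefinite forms to model nonnegative functions.

## 8 Conclusion

The distance to uniformity and the support size of a monotone distribution on the cube can be estimated in $2^{\tilde O(\sqrt n/\varepsilon)}$ time, and this exponent is optimal up to logarithmic factors. Both tasks are therefore exponentially easier than learning the distribution. The same convex program gives a near-optimal tradeoff between tolerance and sample size, and the underlying approximation result gives the high-dimensional sample complexity of block-decreasing densities to the same precision.

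---

# Supplementary Material

## S1 Auxiliary Lemmas

We collect the standard facts that we use. Part (i) follows from the orthogonal decomposition in O'Donnell (2014, Chapter 8). Parts (ii) and (iii) are in Devroye and Lugosi (2001, Chapters 2 to 6). Part (iv) follows by comparison with a sum of random signs. Part (v) is the Donsker–Varadhan inequality, and part (vi) follows from Stirling's formula. We write $Q_m$ for the empirical measure.

**Lemma 1.**

*(i) For every $a$, we have $\|T_\delta a\|_2\le\|a\|_2$ and $\|T_\delta a-\Pi_kT_\delta a\|_2\le e^{-\delta k}\|a\|_2$.*

*(ii) Let $\mathcal V$ be a $d$-dimensional vector space of functions. With probability at least $1-\alpha$,*
$$
\Delta_m:=\sup_{f\in\mathcal V}|Q_m(f>0)-Q(f>0)|\le C\sqrt{(d+\ln(1/\alpha))/m}.
$$

*(iii) The minimum distance estimator over the densities in $\mathcal V$ has total variation error at most $3\inf_Gd_{\rm TV}(Q,G\mu)+2\Delta_m$. Here $G$ ranges over those densities.*

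*(iv) If $S$ is a sum of $n$ independent mean-zero variables in $[-1,1]$, then $\mathbb ES^{2r}\le(2rn)^r$ for integers $r\ge1$, and $\mathbb Ee^{\lambda S}\le e^{\lambda^2n/2}$.*

*(v) For bounded $\varphi$, we have $\mathbb E_Q\varphi\le\mathbb E[h\ln h]+\ln\mathbb Ee^{\varphi}$.*

*(vi) There is an absolute constant $C_0$ such that $\Pr(\mathrm{Bin}(n,1/2)\ge n/2+s)\ge e^{-C_0s^2/n}$ for large $n$ and $\sqrt n\le s\le n/8$.*

Let $x^i$ denote $x$ with its $i$-th coordinate replaced by an independent copy $x_i'$. Define
$$
\mathrm{Inf}(g)=\sum_{i=1}^n\mathbb E\big(g(x)-g(x^i)\big)_+,\qquad S(x)=\sum_{i=1}^n\xi_i(x_i),
$$
where $\xi_i(a)=\Pr(x_i'<a)-\Pr(x_i'>a)$. Each $\xi_i$ is nondecreasing, has mean zero and takes values in $[-1,1]$.

**Lemma 2.** *For every $g$, we have $\mathrm{NS}_\delta(g)\le\delta\,\mathrm{Inf}(g)$ and*
$$
\mathrm{Inf}(g)=\sum_i\mathbb E\big[|g(x)-g(x^i)|\,\mathbf 1\{x_i>x_i'\}\big],\qquad
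\mathbb E[gS]=\sum_i\mathbb E\big[(g(x)-g(x^i))\,\mathbf 1\{x_i>x_i'\}\big]. \tag{4}
$$
*In particular, $\mathrm{Inf}(g)=\mathbb E[gS]$ when $g$ is monotone.*

*Proof.* Pass from $x$ to its noisy copy one coordinate at a time. Every intermediate point has law $\mu$, and step $i$ resamples coordinate $i$ with probability $\delta$. Subadditivity of the positive part gives the first claim. Both identities in (4) follow from the exchangeability of $(x,x^i)$. ∎

## S2 Proof of Theorem 1

### S2.1 Approximating a Density by a Sum of Squares

**Lemma 3.** *For every $g\ge0$, there is $G\in\mathcal H_k$ with $\mathbb EG\le\mathbb Eg$ and*
$$
\mathbb E(g-G)_+\le2\,\mathrm{NS}_\delta(g)+2e^{-\delta k}\,\mathbb Eg .
$$

*Proof.* For $t\ge0$, let $a_t=\mathbf 1\{g>t\}$, $u_t=T_\delta a_t$ and $p_t=\Pi_ku_t$. Then $g=\int_0^\infty a_t\,dt$. Set
$$
G=\int_0^\infty p_t^2\,dt .
$$
Since $g$ takes finitely many values, this integral is a finite sum of squares. Lemma 1(i) gives $\mathbb Ep_t^2\le\mathbb Ea_t^2=\mathbb Ea_t$, so $\mathbb EG\le\mathbb Eg$.

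For all real $p$, we have $(1-p^2)_+\le2(1-p)_+$. Since $a_t\in\{0,1\}$ and $u_t\in[0,1]$,
$$
(a_t-p_t^2)_+=a_t(1-p_t^2)_+\le2a_t(1-u_t)+2a_t|u_t-p_t| .
$$
For the first term,
$$
\int_0^\infty\mathbb E[a_t(1-u_t)]\,dt=\int_0^\infty\Pr\big(g(x)>t\ge g(y)\big)\,dt=\mathrm{NS}_\delta(g).
$$
For the second term, the Cauchy–Schwarz inequality and Lemma 1(i) give
$$
\mathbb E\big[a_t|u_t-p_t|\big]\le e^{-\delta k}\|a_t\|_2^2=e^{-\delta k}\,\mathbb Ea_t .
$$
Integrating over $t$ and using $(g-G)_+\le\int_0^\infty(a_t-p_t^2)_+\,dt$ completes the proof. ∎

### S2.2 Constructing the Classifier

*Proof of Theorem 1.* Let $a=\mathbf 1\{g>1\}$, $u=T_\delta a$ and $p=\Pi_ku$. Take $G$ from Lemma 3 and set
$$
F=p^2+\eta G\in\mathcal H_k .
$$
The first summand handles moderate values of $g$, and the second handles large values. By assumption, $e^{-\delta k}\le\eta^2$.

We first compare $F$ with $u^2$. We have $\mathbb EF\le\mathbb Eu^2+2\eta$. The map $t\mapsto(1-t^2)_+$ is $2$-Lipschitz, so at points where $g\le1/\eta$,
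$$
g(1-F)_+\le g(1-p^2)_+\le g(1-u^2)+\frac2\eta|p-u| .
$$
At points where $g>1/\eta$, we have $F\ge G/g$, and so $g(1-F)_+\le(g-G)_+$. Now $\mathbb E|p-u|\le\eta^2$ by Lemma 1(i). Together with Lemma 3, this gives
$$
L_g(F)\le L_g(u^2)+2\eta+2\eta+2\,\mathrm{NS}_\delta(g)+4\eta^2\le L_g(u^2)+2\,\mathrm{NS}_\delta(g)+6\eta. \tag{5}
$$

Next we compare $u^2$ with the Bayes classifier. Since $u\in[0,1]$ and $(x,y)$ is exchangeable,
$$
\begin{aligned}
L_g(u^2)-\mathbb E\min\{g,1\}
&=\mathbb E\big[(g-1)_+(1-u^2)+(1-g)_+u^2\big]\\
&\le2\,\mathbb E\big[(g-1)_+(1-u)+(1-g)_+u\big]\\
&=2\,\mathbb E\Big[\big((g(x)-1)+(1-g(y))\big)\,\mathbf 1\{g(x)>1\ge g(y)\}\Big]\\
&\le2\,\mathrm{NS}_\delta(g).
\end{aligned} \tag{6}
$$
Adding (5) and (6) proves the theorem. ∎

## S3 Proof of Theorem 2

Neither $\mathcal H_k$ nor the estimator depends on the orders of the sets $\mathcal X_i$. We may therefore assume that $h$ is monotone. Set
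$$
r=\lceil\log_4(1/\eta)\rceil,\quad R=\sqrt{8rn},\quad\delta=\min\Big\{1,\frac\gamma{32R}\Big\},\quad k=\Big\lceil\frac{2\ln(1/\eta)}\delta\Big\rceil. \tag{7}
$$
Then $k\ge r\ge1$ and $R\ge\max\{2,\sqrt n\}$. Let $z=S/R\in\mathcal P_1$. We have $\mathbb Ez=0$, and $\mathbb Ez^{2r}\le4^{-r}\le\eta$ by Lemma 1(iv).

### S3.1 Error Decomposition

The population counterpart of $\widehat D$ is
$$
D_k=1-\inf_{F\in\mathcal H_k}L_h(F)=\sup_{F\in\mathcal H_k}\big(\mathbb E_Q\min\{F,1\}-\mathbb EF\big). \tag{8}
$$
Taking $F=0$ and using (2) shows that $0\le D_k\le d_{\rm TV}(Q,\mu)$. We bound the approximation error $d_{\rm TV}(Q,\mu)-D_k$ and the estimation error $D_k-\widehat D$ in turn.

### S3.2 Upper Bound of the Approximation Error

We first show that $D_k$ controls the behavior of $z$ under $Q$. Let $\bar z$ be $z$ clipped to $[-1,1]$.

**Lemma 4.** *We have $Q(z>1)\le D_k+\eta$ and $\mathbb E_Q\bar z\le2(D_k+\eta)$.*

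*Proof.* The first bound follows by taking $F=z^{2r}$ in (8).

For the second, take $F=(1+z)/2+z^{2r}$. As a univariate polynomial in $z$, it is nonnegative on $\mathbb R$ and has degree $2r$. It is therefore a sum of squares of polynomials of degree at most $r$, so $F\in\mathcal H_k$. We have $\min\{F,1\}\ge(1+\bar z)/2$ and $\mathbb EF\le1/2+\eta$. Substituting into (8) gives the claim. ∎

The influence of $h$ can be of order $n$. We therefore modify $h$ where $z$ is large. Define
$$
\chi=\min\{1,(3-z)_+\},\qquad g=\chi h+1-\chi .
$$
Then $g\ge0$, $\mathbb Eg\le2$, and $g=h$ on $\{z\le2\}$.

**Lemma 5.** *We have $\mathrm{Inf}(g)\le8R\,(D_k+\eta)$.*

*Proof.* Let $y\le x$ be two points that differ in one coordinate. Then $0\le z(x)-z(y)\le2/R\le1$. The values $\chi(x)$ and $\chi(y)$ can differ only if $z(x)>2$. Hence
$$
0\le\chi(y)-\chi(x)\le\frac2R\,\mathbf 1\{z(y)>1\}.
$$
Since $h$ is monotone,
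$$
g(x)-g(y)=\chi(x)\big(h(x)-h(y)\big)+\big(\chi(y)-\chi(x)\big)\big(1-h(y)\big)\ge-\frac2R\,h(y)\mathbf 1\{z(y)>1\}.
$$
It follows that
$$
|g(x)-g(y)|\le g(x)-g(y)+\frac4R\,h(y)\mathbf 1\{z(y)>1\}.
$$
Apply this in (4) with $y=x^i$, which has law $\mu$. We obtain
$$
\mathrm{Inf}(g)\le R\,\mathbb E[gz]+\frac{4n}R\,Q(z>1).
$$

For $z\le1$ we have $\chi z=z\le\bar z$, and for $z>1$ we have $\chi z\le2$. Thus $\chi z\le\bar z+\mathbf 1\{z>1\}$. Also $(1-\chi)z\le z^{2r}$. By Lemma 4,
$$
\mathbb E[gz]=\mathbb E_Q[\chi z]+\mathbb E[(1-\chi)z]\le3(D_k+\eta)+\eta\le4(D_k+\eta).
$$
The claim follows from Lemma 4 and $n/R\le R$. ∎

**Lemma 6.** *We have $d_{\rm TV}(Q,\mu)\le(1+\gamma)(D_k+8\eta)$.*

*Proof.* For $F\in\mathcal H_k$, the function $F+z^{2r}$ is in $\mathcal H_k$ and is at least $1$ wherever $g\ne h$. Hence $L_h(F+z^{2r})\le L_g(F)+\eta$. Moreover,
$$
\mathbb E\min\{g,1\}\le L^*+\mu(z>2)\le L^*+\eta .
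$$
Theorem 1 and Lemmas 2 and 5 now give
$$
1-D_k\le L^*+8\eta+4\delta\,\mathrm{Inf}(g)\le L^*+8\eta+\gamma(D_k+\eta).
$$
Substitute $L^*=1-d_{\rm TV}(Q,\mu)$ and rearrange. ∎

### S3.3 Upper Bound of the Estimation Error

**Lemma 7.** *With probability at least $1-\alpha$, we have $\sup_{\mathcal H_k}|\widehat L-L_h|\le\eta$, and consequently $D_k-2\eta\le\widehat D\le D_k+\eta$.*

*Proof.* For $F\ge0$,
$$
(1-F)_+=1-\int_0^1\mathbf 1\{F-\theta>0\}\,d\theta .
$$
For $F\in\mathcal H_k$, each function $F-\theta$ lies in $\mathcal P_{2k}$. Lemma 1(ii) with $d\le(nq)^{2k}$ gives the uniform bound. The bounds on $\widehat D$ follow because $\widehat F$ minimizes $\widehat L$ within $\eta$. ∎

### S3.4 Combining the Error Bounds

*Proof of Theorem 2.* On the event of Lemma 7, Lemma 6 gives
$$
\widehat D-\eta\le D_k\le d_{\rm TV}(Q,\mu)\le(1+\gamma)(D_k+8\eta)\le(1+\gamma)(\widehat D+10\eta).\qquad∎
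$$

*Proof of Corollary 1.* Take $\alpha=1/3$. Theorem 2 implies $|\widehat D-d_{\rm TV}(Q,\mu)|\le\gamma+10\eta$. For (a), choose $\gamma=\varepsilon/2$ and $\eta=\varepsilon/20$, and use (1).

For (b), write $\Delta=\varepsilon_2-\varepsilon_1$. Choose $\gamma=\min\{\sqrt n,\Delta/(2\varepsilon_1)\}$ and $\eta=\Delta/(50\sqrt n)$, and accept if $\widehat D\le\varepsilon_1+\eta$. A distribution at distance at most $\varepsilon_1$ is accepted. At distance at least $\varepsilon_2$,
$$
\widehat D-\varepsilon_1\ge\frac{\Delta-\gamma\varepsilon_1}{1+\gamma}-10\eta\ge\frac\Delta{4\sqrt n}-10\eta>\eta,
$$
so the distribution is rejected. The running times follow from Section 3.3. ∎

*Proof of Corollary 2.* Divide each axis into $q=\lceil2n/\varepsilon\rceil$ equal intervals. The grid is invariant under reflections, so we may assume that $h$ is monotone. The cell average $\bar h$ is then a monotone density on the grid, and rounding a sample from $h$ gives a sample from $\bar h$.

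On each cell, both $\min\{h,1\}$ and $\min\{\bar h,1\}$ lie between the values of $\min\{h,1\}$ at the lowest and highest corners. These corner differences telescope along each of the at most $nq^{n-1}$ diagonals of the grid. Rounding therefore changes the distance to uniformity by at most $n/q\le\varepsilon/2$. Apply Theorem 2 with $\gamma=\varepsilon/4$ and $\eta=\varepsilon/40$. ∎

## S4 Proof of Theorem 3

### S4.1 A Hard Family

We construct the family in dimension $n+2$, which affects only the constants. Write $|x|$ for the Hamming weight and $\mu$ for the uniform measure on a cube of any dimension.

**Lemma 8.** *Let $n$ be large, let $\sqrt n\le s\le n/8$, and let $w$ be an integer in $[s,n/4]$. Put $v=\Pr(\mathrm{Bin}(n,1/2)\ge n/2+s)$. There are an integer $M$, disjoint sets $U_1^*,\dots,U_M^*\subset\{0,1\}^{n+2}$, and distributions $Q_\sigma$ with monotone densities $h_\sigma$, for $\sigma\in\{\pm1\}^M\cup\{0\}$, with the following properties.*

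*(a) All nonzero values of $h_\sigma$ lie in $[1,100/v]$, and $\mu(\operatorname{supp}Q_\sigma)\le1/2$.*

*(b) For $\sigma\ne0$, we have $\mu(\operatorname{supp}Q_0)-\mu(\operatorname{supp}Q_\sigma)\ge sv/(400w)$.*

*(c) Outside $\bigcup_jU_j^*$, the density $h_\sigma$ does not depend on $\sigma$. On $U_j^*$ it depends only on $\sigma_j$. Its two versions for $\sigma_j=\pm1$ have disjoint supports there and average to $h_0$.*

*(d) The masses $\nu_j=Q_\sigma(U_j^*)$ do not depend on $\sigma$. They satisfy $\sum_j\nu_j\ge s/(400w)$ and $\max_j\nu_j\le25\cdot2^{-w}/v$.*

*Proof.* Let $\ell=\lceil n/2+s\rceil$, and call $\{x\in\{0,1\}^n:\ell\le|x|\le\ell+n/(4w)\}$ the *slab*. For $l\ge\ell$,
$$
\binom n{l+1}\Big/\binom nl\le\frac{n/2-s}{n/2+s}\le e^{-4s/n}.
$$
The region above the slab therefore has measure at most $e^{-s/w}v$, and the slab has measure at least $sv/(2w)$.

A *term* is a conjunction of $w$ distinct variables. A point of weight $l$ satisfies a uniformly random term with probability $\pi_l=\binom lw/\binom nw$. For the weights $l$ in the slab,
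$$
1\le\frac{\pi_l}{\pi_\ell}=\prod_{i=0}^{w-1}\Big(1+\frac{l-\ell}{\ell-i}\Big)\le\Big(1+\frac1w\Big)^w\le e,\qquad\pi_l\le\Big(\frac34\Big)^w\le\frac12 .
$$
Draw $M=\lceil1/\pi_\ell\rceil$ independent terms. Since $1-\pi\ge4^{-\pi}$ on $[0,1/2]$, a point in the slab satisfies exactly one of them with probability
$$
M\pi_l(1-\pi_l)^{M-1}\ge4^{-e}\ge1/50 .
$$
Fix terms for which at least a $1/50$ fraction of the slab satisfies exactly one.

Let $U_j$ be the set of slab points that satisfy only term $j$, and let $U=\bigcup_jU_j$. Let $W$ consist of the points above the slab and the slab points that satisfy at least two terms. The sets $W$ and $W\cup U_j$ are upward closed, and
$$
\mu(U)\ge\frac{sv}{100w},\qquad\mu(U_j)\le2^{-w},\qquad\frac v{50}\le\mu(W\cup U)\le v\le\frac12 .
$$
Add two bits $b_1,b_2$ and define
$$
h_\sigma(x,b)=\frac1Z\Big(2\cdot\mathbf 1_W(x)+\sum_j\mathbf 1_{U_j}(x)\big[(1+\sigma_j)b_1+(1-\sigma_j)b_2\big]\Big),
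$$
where $Z=2\mu(W)+\mu(U)\in[v/50,2v]$. The expression in square brackets is monotone in $b$, has mean $1$, and takes values in $\{0,1,2\}$. Thus $h_\sigma$ is a monotone density, and (a) holds.

The difference in (b) equals $\mu(U)/4$. Finally, (c) and (d) hold with $U_j^*=U_j\times\{b_1\ne b_2\}$, for which $\nu_j=\mu(U_j)/(2Z)$. ∎

### S4.2 Additive Estimation

Take $s=\sqrt n$, so that $v\ge e^{-C_0}$ by Lemma 1(vi). All $Q_\sigma$ are well behaved. By (1) and Lemma 8, there is an absolute constant $c_1>0$ such that, for $\sigma\ne0$,
$$
d_{\rm TV}(Q_0,\mu)\ge\frac12,\qquad d_{\rm TV}(Q_\sigma,\mu)-d_{\rm TV}(Q_0,\mu)\ge\frac{c_1\sqrt n}w. \tag{9}
$$

Let $\sigma$ be uniform on $\{\pm1\}^M$. If no set $U_j^*$ contains two sample points, Lemma 8(c) gives $\mathbb E_\sigma\prod_ih_\sigma(X_i)=\prod_ih_0(X_i)$. Hence
$$
d_{\rm TV}\big(Q_0^{\otimes m},\mathbb E_\sigma Q_\sigma^{\otimes m}\big)\le\binom m2\sum_j\nu_j^2\le Cm^22^{-w}.
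$$
Distinguishing $Q_0$ from a random $Q_\sigma$ therefore requires $c\,2^{w/2}$ samples.

For part (a), choose $w=\lfloor\min\{n/4,\,c_1\sqrt n/(3\varepsilon)\}\rfloor$, which is at least $\sqrt n$ when $\varepsilon\le c$. The gap in (9) exceeds $2\varepsilon$, and by (1) so does the gap in normalized support size. An estimator of either quantity would distinguish the two cases. This proves (a).

### S4.3 Tolerant Testing

For $\theta\in[0,1]$, replacing $Q$ by $\theta Q+(1-\theta)\mu$ preserves monotonicity and multiplies the distance to $\mu$ by $\theta$. Samples from the mixture can be simulated from samples of $Q$, so mixing cannot make two cases easier to distinguish.

**Case 1: $\kappa\ge2/c_1$.** Use the family above with $w=\lfloor\min\{n/4,\,c_1\kappa\sqrt n\}\rfloor$ and $\theta=\varepsilon_1/d_{\rm TV}(Q_0,\mu)\in[\varepsilon_1,1]$. After mixing, $Q_0$ is at distance $\varepsilon_1$. By (9), every other $Q_\sigma$ is at distance at least $\varepsilon_1(1+1/\kappa)=\varepsilon_2$. The bound $c\,2^{w/2}$ gives the claim.

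**Case 2: $\kappa<2/c_1$.** Let $w=\lfloor\varepsilon_1\sqrt n/(2\varepsilon_2)\rfloor$. Since $\varepsilon_1/\varepsilon_2=\kappa/(1+\kappa)$, we have $w\ge c\kappa\sqrt n-1$. If $w=0$, the claim holds because at least one sample is needed. Assume $w\ge1$.

For a $w$-subset $J\subset[n]$, let $\mu_J$ be uniform on $\{x:x_i=1\text{ for all }i\in J\}$. Let $P_0$ be the average of $\mu_J$ over all such $J$. For independent uniform subsets $J$ and $J'$,
$$
1+\chi^2(P_0\|\mu)=\mathbb E\,2^{|J\cap J'|}\le\sum_{j=0}^w\binom wj\Big(\frac wn\Big)^j\le e^{w^2/n}.
$$
Since $w\le\sqrt n$, this gives $d_{\rm TV}(P_0,\mu)\le w/\sqrt n$.

Let $P_1$ be the average of $\mu_J$ over $2^{w-1}$ independent uniform subsets. Its support has measure at most $1/2$, so $d_{\rm TV}(P_1,\mu)\ge1/2$. Both distributions are monotone. Conditional on no mixture component being selected twice, $m$ samples from the random $P_1$ have law $P_0^{\otimes m}$. The two sample laws are therefore within $m^22^{-w}$ in total variation.

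Mixing with $\theta=2\varepsilon_2$ gives distances at most $\varepsilon_1$ and at least $\varepsilon_2$. Again $c\,2^{w/2}$ samples are necessary, which proves (b). ∎

## S5 Proof of Theorem 4

Reflect the coordinates so that $h$ is monotone.

### S5.1 Upper Bound

It suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$.

**Discretization.** We use geometric intervals, as in Birgé (1987). Set $\beta=\varepsilon/n$ and $q=1+\lceil(K+1)/\beta^2\rceil$. Partition $[0,1]$ into $q$ intervals with left endpoints $t_j=1-(1-\beta)^j$, for $0\le j<q$. For $j\le q-2$, we have $t_{j+1}-t_j\le2\beta(1-t_{j+1})$.

Let $\varphi\ge0$ be nondecreasing on $[0,1]$, and let $\bar\varphi$ be its average on each interval. Then
$$
\int|\varphi-\bar\varphi|\le2\beta\sum_{j\le q-2}(1-t_{j+1})\big(\varphi(t_{j+1})-\varphi(t_j)\big)+2\int_{t_{q-1}}^1\varphi\ \le\ 2\beta\int\varphi+2\int_{t_{q-1}}^1\varphi .
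$$
The last step uses $\varphi\ge\sum_j(\varphi(t_{j+1})-\varphi(t_j))\mathbf 1_{[t_{j+1},1]}$.

The last interval has length at most $e^{-\beta(q-1)}$. Applying Lemma 1(v) to the function $\beta(q-1)\mathbf 1\{x_i\ge t_{q-1}\}$ gives
$$
Q(x_i\ge t_{q-1})\le\frac{K+\ln2}{\beta(q-1)}\le\beta .
$$
Averaging $h$ in any one coordinate thus changes it by at most $4\beta$ in $L^1$. The averaging operators are $L^1$ contractions, so the full cell average $\bar h$ satisfies $\|h-\bar h\|_1\le4n\beta=4\varepsilon$.

**Approximation.** The function $\bar h$ is a monotone density on a finite product space, and $\mathbb E[\bar h\ln\bar h]\le K$ by Jensen's inequality. Lemma 2 and Lemma 1(iv)–(v) give
$$
\mathrm{Inf}(\bar h)=\mathbb E[\bar hS]\le\inf_{\lambda>0}\frac{K+\lambda^2n/2}\lambda=\sqrt{2nK}.
$$
Apply Lemma 3 with $\delta=\varepsilon/\sqrt{2nK}$ and $k=\lceil\ln(1/\varepsilon)/\delta\rceil$. We obtain $G\in\mathcal H_k$ with $\mathbb EG\le1$ and $\mathbb E(\bar h-G)_+\le4\varepsilon$. The function $G+1-\mathbb EG$ is a density in $\mathcal P_{2k}$ within total variation distance $6\varepsilon$ of $h$.

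**Estimation.** By Lemma 1(ii)–(iii), the minimum distance estimator over the densities in $\mathcal P_{2k}$ has error $O(\varepsilon)$ from $C(nq)^{2k}/\varepsilon^2$ samples. Since $q=O(n^2K/\varepsilon^2)$, this is the stated bound.

### S5.2 Lower Bound

View the densities of Lemma 8 as piecewise constant densities on the unit cube, by splitting every axis in half. For a large absolute constant $C_1$, set
$$
s=\sqrt{nK/C_1},\qquad w=\Big\lfloor\min\Big\{\frac n4,\frac s{2000\,\varepsilon}\Big\}\Big\rfloor .
$$
In the stated ranges of $K$ and $\varepsilon$, the hypotheses of Lemma 8 hold. Lemma 1(vi) gives $1/v\le e^{C_0s^2/n}$. For large $C_1$, this implies both $100/v\le e^K$ and $1/v\le2^{s/2}\le2^{w/2}$. Thus every $h_\sigma$ is bounded by $e^K$, and $\max_j\nu_j\le25\cdot2^{-w/2}$.

Draw $\sigma$ uniformly from $\{\pm1\}^M$ and take $m\le2^{w/3}$ samples. For large $n$, the sets $U_j^*$ that contain no sample have total mass at least
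$$
\frac s{400w}-25\cdot2^{-w/6}\ge\frac s{800w}>2\varepsilon .
$$
Flipping all the corresponding signs preserves the posterior law of $\sigma$. By Lemma 8(c), it also moves $Q_\sigma$ by more than $2\varepsilon$ in total variation. No output is within $\varepsilon$ of both distributions, so every estimator succeeds with probability at most $1/2$. ∎
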